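\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dtr}{D_{\mathrm{Tr}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Testing identity of collections of quantum states:\\ an elementary proof of the sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fanizza, Salvia and Giovannetti proved that $\Theta(\sqrt N d/\epsilon^2)$ labelled samples are necessary and sufficient to decide whether $N$ unknown states of dimension $d$ are all equal or $\epsilon$-far from being so. We give short, self-contained proofs of both bounds, with explicit constants. For the upper bound we write their estimator as an average over pairs of samples, and control its mean and variance with one partial trace. For the lower bound we perturb the maximally mixed state by random signed permutation matrices, which reduces the analysis to counting fixed points. The proofs use no Poissonization, representation theory, Haar integration or concentration of measure.
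\end{abstract}

\tableofcontents

\section{Introduction}

Deciding whether unknown quantum states coincide takes far fewer copies than learning them. For two states of dimension $d$ and accuracy $\epsilon$ in trace distance, the cost is $\Theta(d/\epsilon^2)$~\cite{OW15,BOW19}. Fanizza, Salvia and Giovannetti~\cite{FSG23} considered $N$ states in the \emph{sampling model}, where each sample consists of a random label together with a copy of the corresponding state. They showed that the cost becomes $\Theta(\sqrt N d/\epsilon^2)$.

Here we prove their result from first principles. Each of the two bounds takes about a page. Beyond basic linear algebra, the only tools are the Cauchy--Schwarz and Chebyshev inequalities.

\subsection{Results}

Let $p_1,\dots,p_N$ be known positive probabilities and let $\rho_1,\dots,\rho_N$ be unknown states on $\mathbb C^d$. A \emph{sample} is a copy of
\begin{equation}\label{eq:sample}
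\rho=\sum_{i=1}^N p_i\proj{i}\otimes\rho_i .
\end{equation}
Writing $\Dtr$ for the trace distance, the alternatives are:
\begin{itemize}
\item \textbf{Case $\mathsf A$}: $\rho_1=\dots=\rho_N$;
\item \textbf{Case $\mathsf B$}: $\sum_i p_i\Dtr(\rho_i,\sigma)>\epsilon$ for all states $\sigma$ on $\mathbb C^d$.
\end{itemize}
A test with $M$ samples is an arbitrary two-outcome measurement on $\rho^{\otimes M}$. We say that it \emph{distinguishes} one case from another if it accepts with probability greater than $2/3$ throughout the first, and less than $1/3$ throughout the second.

The next two statements are the main result of~\cite{FSG23} (Theorems 1.1 and 1.2 there), with explicit constants.

\begin{theorem}\label{thm:upper}
For all $N$, $d$, $p$ and $\epsilon>0$, there is a test with $\lceil 25\sqrt N d/\epsilon^2\rceil$ samples that distinguishes Case $\mathsf A$ from Case $\mathsf B$.
\end{theorem}

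\begin{theorem}\label{thm:lower}
Let $N,d\ge2$ and $0<\epsilon<1/2$. Already for $p_i=1/N$, every test that distinguishes Case $\mathsf A$ from Case $\mathsf B$ uses at least $\sqrt N d/(36\epsilon^2)$ samples.
\end{theorem}

The range of parameters in the lower bound is left implicit in~\cite{FSG23}, whose construction needs $\epsilon\le1/8$. The range $\epsilon<1/2$ is the largest in which the bound can hold for all $N,d\ge2$. Indeed, for $\epsilon\ge1/2$ Case $\mathsf B$ is empty when $d=2$ (take $\sigma=I/2$) and when $N=2$ (take the more probable state as $\sigma$).

The low-rank refinement of~\cite{FSG23} comes from the same argument. Define
\begin{equation}\label{eq:theta}
\bar\rho:=\sum_i p_i\rho_i,\qquad \Delta_i:=\rho_i-\bar\rho,\qquad \theta:=\sum_i p_i\Tr[\Delta_i^2].
\end{equation}
The mean squared Hilbert--Schmidt distance $\mathcal M_{HS}^2$ of~\cite{FSG23} equals $2\theta$.

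\begin{theorem}\label{thm:rank}
Suppose that the $k$ largest eigenvalues of $\bar\rho$ have sum at least $1-\eta$. Then $O(\sqrt N k/\epsilon^2)$ samples suffice to distinguish the case $\theta\le0.99\,\epsilon^2/k$, which contains Case $\mathsf A$, from the case that $\sum_i p_i\Dtr(\rho_i,\sigma)>\epsilon+\eta$ for all states $\sigma$.
\end{theorem}

We state the first alternative as a threshold of order $\epsilon^2/k$ on $\theta$. This is the form used in the proof of Theorem 1.3 of~\cite{FSG23}; the threshold printed in that theorem omits the dependence on $k$.

\subsection{Motivation of the approach}

\textbf{Upper bound.} The proof in~\cite{FSG23} starts by sorting the samples by label. This produces $N$ blocks whose sizes are random and correlated. The sizes are decoupled by Poissonization, five kinds of covariances are evaluated, and the classical and quantum fluctuations are computed separately and then recombined. A final step returns to a fixed number of samples.

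We leave the samples unsorted, so that they remain independent and identically distributed, and we treat the label as part of the quantum system. The same estimator is then the average of one observable $H$ over all pairs of samples. The square of $H$ acts on the labels only, and its expectation is $N-1$. Averaging $H$ over one of its two samples gives the deviations $\Delta_i$. These two facts yield the variance bound directly.

\textbf{Lower bound.} The hard collections of~\cite{FSG23} consist of states with independent Haar-random eigenbases. One has to show that they are likely to be in Case $\mathsf B$, and small $N$ is treated separately. Their indistinguishability from Case $\mathsf A$ is derived, through Schur--Weyl duality and Pinsker's inequality, from a representation-theoretic estimate of~\cite{OW15}.

We use a finite family instead. Its perturbations sum to zero, so every member is in Case $\mathsf B$. They are built from signed permutation matrices, so the overlap of two members is a sum of random signs indexed by the fixed points of random permutations. The required exponential moment can then be computed in one line.

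\subsection{Related work}

\subsubsection{Classical distribution testing}

The sampling model for collections of distributions is due to Levi, Ron and Rubinfeld~\cite{LRR13}, and tight bounds were found by Diakonikolas and Kane~\cite{DK16}. Several of our ingredients are classical. Averages over pairs are Hoeffding's $U$-statistics~\cite{Hoe48}, and we compute the variance in his way. The product of a centred kernel on labels with a kernel on data is familiar from kernel independence tests~\cite{GBSS05}. Bounding the distance to a mixture through the overlap of two independent members is the Ingster--Suslina method~\cite{IS03}, and perturbations that cancel in pairs appear in Paninski's lower bound~\cite{Pan08}. Random perfect matchings, whose overlap is the number of fixed points of a random permutation, occur in second-moment lower bounds for Gaussian detection problems~\cite{ABDL10}.

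\subsubsection{Quantum state testing}

B\u{a}descu, O'Donnell and Wright~\cite{BOW19} tested two unknown states by averaging transpositions and applying Chebyshev's inequality. Yu~\cite{Yu19} treated independence testing, and collections in which the tester chooses the labels. The observable we measure is that of~\cite{FSG23} up to normalization (see Sec.~\ref{sec:impl}); only its analysis is different. Quantum $U$-statistics were introduced by Gu\c{t}\u{a} and Butucea~\cite{GB10}, who also proposed one for comparing two states. De Palma, Fanizza, Mowry and O'Donnell~\cite{DFMO25} shortened the two-state variance calculation with a quantum Efron--Stein inequality. Svetlichnyy~\cite{Sve26} used $U$-statistics of weighted swaps to test independence of general bipartite states, where the cost is at least linear in the product of the local dimensions.

The closest work to our lower bound is that of O'Donnell and Wadhwa~\cite{OWa25}. They developed the quantum Ingster--Suslina method and used it to reprove the $\Omega(d/\epsilon^2)$ bound of~\cite{OW15} for a single state. Our Eq.~\eqref{eq:second} is an instance of their method. To bound the resulting exponential moment they invoke concentration of measure on the unitary group. Doosti, Sweke and Wadhwa~\cite[App.~A]{DSW26} apply the method to the random-sign ensemble of Liu and Acharya~\cite{LA24}, which needs a rescaling to ensure positivity and a tail bound to control it. Off-diagonal block perturbations, with Haar-random blocks, appear in~\cite{CLO21}. Our contribution on this side is the choice of ensemble. It makes positivity and membership in Case $\mathsf B$ automatic, and it replaces the concentration results by Lemma~\ref{lem:perm}. We are not aware of an earlier use of it in state testing.

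\section{Preliminaries}

\subsection{Distance measures for collections of states}

For a Hermitian operator $X$ on a space of dimension $D$, let $\|X\|_1$ and $\|X\|_2$ be the $\ell_1$ and $\ell_2$ norms of its vector of eigenvalues. The trace distance is $\Dtr(\tau,\sigma)=\frac12\|\tau-\sigma\|_1$. Working in an eigenbasis of $X$, one sees that
\begin{align}
\|X\|_1&\le\sqrt D\,\|X\|_2,\label{eq:cs}\\
\Tr[ZX]&\le\|X\|_1\qquad\text{whenever }-I\le Z\le I.\label{eq:dual}
\end{align}
Taking $Z=2E-I$, where $0\le E\le I$ is the accepting operator of a test, shows that the acceptance probabilities of two states differ by at most their trace distance.

By Eq.~\eqref{eq:cs} and the Cauchy--Schwarz inequality $\sum_ip_i\|\Delta_i\|_2\le\sqrt\theta$, we have
\begin{equation}\label{eq:trhs}
\sum_i p_i\Dtr(\rho_i,\bar\rho)\le\tfrac12\sqrt{d\,\theta}.
\end{equation}

For Theorem~\ref{thm:rank} only, we need a variant of this (compare~\cite{BOW19,CCC19}). Under the hypothesis of that theorem,
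\begin{equation}\label{eq:trhsrank}
\sum_i p_i\Dtr(\rho_i,\bar\rho)\le\sqrt{k\,\theta}+\eta.
\end{equation}
Indeed, $\Dtr(\rho_i,\bar\rho)$ is the sum of the positive eigenvalues of $\bar\rho-\rho_i$. The $k$ largest contribute at most $\sqrt k\,\|\Delta_i\|_2$. Since $\bar\rho-\rho_i\le\bar\rho$, the min-max principle bounds the $j$-th largest eigenvalue of $\bar\rho-\rho_i$ by that of $\bar\rho$, so the others contribute at most $\eta$. Averaging over $i$ gives Eq.~\eqref{eq:trhsrank}.

\subsection{Signed permutations}

An $n\times n$ \emph{signed permutation matrix} has the form $W=\sum_{a=1}^n s_a|\pi(a)\rangle\langle a|$, where $\pi$ is a permutation and $s_a\in\{\pm1\}$. These matrices form a finite group of real orthogonal matrices.

\begin{lemma}\label{lem:perm}
Let $U,U'$ be independent uniformly random $n\times n$ signed permutation matrices. For every $n\ge1$ and $|t|\le1$,
\[
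\E\,e^{t\Tr[U^TU']}\le e^{t^2}.
\]
\end{lemma}

\begin{proof}
The matrix $W=U^TU'$ is again uniform. Its trace is the sum of the signs $s_a$ over the fixed points of $\pi$. Let $f$ be the number of fixed points. A given set of $j\le n$ points is fixed pointwise with probability $(n-j)!/n!$, so $\E\binom fj=\binom nj\frac{(n-j)!}{n!}=\frac1{j!}$. Put $x=\cosh t-1$, and note that $0\le x\le t^2$ for $|t|\le1$. Averaging first over the signs,
\[
\E\,e^{t\Tr W}=\E\,(1+x)^f=\sum_{j=0}^n x^j\,\E\binom fj=\sum_{j=0}^n\frac{x^j}{j!}\le e^x\le e^{t^2}.\qedhere
\]
\end{proof}

\section{Upper bound on the sample complexity}

Theorems~\ref{thm:upper} and~\ref{thm:rank} follow from a statement in which the dimension does not appear. Its case $\gamma=0.005$ gives Theorem 3.1 of~\cite{FSG23}.

\begin{theorem}\label{thm:hs}
Let $\delta>0$ and $0<\gamma\le1/2$. If $M\ge2$ and $M\ge25\sqrt N/(\gamma^2\delta)$, there is a test with $M$ samples that distinguishes $\theta\le(1-2\gamma)\delta$ from $\theta\ge\delta$.
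\end{theorem}

To deduce Theorem~\ref{thm:upper}, assume $\epsilon<1$, since otherwise Case $\mathsf B$ is empty. In Case $\mathsf A$ we have $\theta=0$. In Case $\mathsf B$, the choice $\sigma=\bar\rho$ and Eq.~\eqref{eq:trhs} give $\theta>4\epsilon^2/d$. So we can take $\gamma=1/2$ and $\delta=4\epsilon^2/d$. For Theorem~\ref{thm:rank}, use Eq.~\eqref{eq:trhsrank} in the same way, with $\gamma=0.005$ and $\delta=\epsilon^2/k$.

\subsection{Building the estimator from pairs of samples}

Let $S$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. It satisfies $S^2=I$ and $\Tr_2[(I\otimes Y)S]=Y$ for every operator $Y$. On two samples define
\begin{equation}\label{eq:H}
H:=\sum_{i,j=1}^N\Big(\frac{\delta_{ij}}{p_i}-1\Big)\proj{i,j}\otimes S,
\end{equation}
where the projector acts on the two labels and $S$ on the two copies of $\mathbb C^d$. This operator is Hermitian and is unchanged when the two samples are exchanged. Write $H_{ab}=H_{ba}$ for $H$ acting on samples $a$ and $b$. The estimator is the observable
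\begin{equation}\label{eq:D}
\mathcal D:=\binom M2^{-1}\sum_{1\le a<b\le M}H_{ab}.
\end{equation}
We write $\av{O}:=\Tr[\rho^{\otimes M}O]$, so that the outcome of measuring $\mathcal D$ has mean $\av{\mathcal D}$ and variance $\Var[\mathcal D]=\av{\mathcal D^2}-\av{\mathcal D}^2$.

The analysis rests on the average of $H$ over its second sample:
\begin{equation}\label{eq:key}
\Delta:=\Tr_2[(I\otimes\rho)H]=\sum_i\proj i\otimes\sum_j p_j\Big(\frac{\delta_{ij}}{p_i}-1\Big)\rho_j=\sum_i\proj i\otimes\Delta_i .
\end{equation}

\begin{proposition}[Mean]\label{prop:mean}
$\av{\mathcal D}=\theta$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:key}, $\av{H_{ab}}=\Tr[\rho\Delta]=\sum_ip_i\Tr[(\Delta_i+\bar\rho)\Delta_i]$. This equals $\theta$ because $\sum_ip_i\Delta_i=0$.
\end{proof}

\begin{proposition}[Variance]\label{prop:var}
For $M\ge2$, $\displaystyle\Var[\mathcal D]\le\frac{4N}{M^2}+\frac{4\theta}{M}$.
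\end{proposition}

\begin{proof}
The variance is the average of $\av{H_{ab}H_{a'b'}}-\theta^2$ over all choices of two pairs $\{a,b\}$ and $\{a',b'\}$. Disjoint pairs contribute zero, since $\rho^{\otimes M}$ is a product state. For equal pairs, $S^2=I$ gives
\[
\av{H_{12}^2}=\sum_{i,j}p_ip_j\Big(\frac{\delta_{ij}}{p_i}-1\Big)^2=N-2+1=N-1 .
\]
For pairs with one sample in common, each of the other two samples occurs in only one factor and can be averaged out by Eq.~\eqref{eq:key}. Explicitly, if $H=\sum_rA_r\otimes B_r$ across the two samples, then $\Delta=\sum_r\Tr[\rho B_r]A_r$ and $H_{12}H_{13}=\sum_{r,s}A_rA_s\otimes B_r\otimes B_s$. Hence
\[
\av{H_{12}H_{13}}=\Tr[\rho\Delta^2]=\sum_ip_i\Tr[\rho_i\Delta_i^2]\le\theta,
\]
where we used $\rho_i\le I$. Each pair shares exactly one sample with $2(M-2)$ other pairs. Dropping the remaining terms $-\theta^2$, we obtain
\[
\Var[\mathcal D]\le\frac{N-1+2(M-2)\theta}{M(M-1)/2}\le\frac{4N}{M^2}+\frac{4\theta}M.\qedhere
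\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Measure $\mathcal D$ and accept if the outcome $X$ is less than $(1-\gamma)\delta$. Let $m=\max\{\theta,\delta\}$. In either case of the theorem, a wrong answer requires $|X-\theta|\ge\gamma m$. By Chebyshev's inequality and Propositions~\ref{prop:mean} and~\ref{prop:var}, this has probability at most
\[
\frac{4N}{\gamma^2M^2m^2}+\frac{4}{\gamma^2Mm}\le\frac{4\gamma^2}{625}+\frac4{25\sqrt N}<\frac13.\qedhere
\]
\end{proof}

\section{Lower bound on the sample complexity}

We construct a random collection that is always in Case $\mathsf B$, and show that its average $M$-sample state is close to that of a collection in Case $\mathsf A$.

Let $p_i=1/N$, fix $\alpha$ with $2\epsilon<\alpha\le1$, and put $n=\lfloor d/2\rfloor$. Operators on $\mathbb C^{2n}$ are regarded as operators on $\mathbb C^d$ by padding with zeros. Split the $N$ labels into groups of size two or three, which is possible for every $N\ge2$. In each group $G$, give the labels $i\in G$ the distinct $|G|$-th roots of unity $\omega_i$. (For even $N$ one can use only pairs, with $\omega_i=\pm1$.)

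Independently for each group $G$, draw a uniformly random $n\times n$ signed permutation matrix $U_G$. For $i\in G$ set
\begin{equation}\label{eq:hard}
Z_i:=\begin{pmatrix}0&\omega_iU_G\\ \overline{\omega_i}\,U_G^T&0\end{pmatrix},\qquad
\rho_i:=\frac{I_{2n}+\alpha Z_i}{2n}.
\end{equation}
Each $Z_i$ is Hermitian and traceless, with $Z_i^2=I_{2n}$, so each $\rho_i$ is a state. Moreover $\sum_iZ_i=0$, because the roots of unity in each group sum to zero.

Let $\rho_U$ be the sample state~\eqref{eq:sample} of this collection, where $U=(U_G)_G$. We compare
\begin{equation}
\rho_A:=\Big(\frac{I_N}N\otimes\frac{I_{2n}}{2n}\Big)^{\otimes M}\qquad\text{and}\qquad\rho_B:=\E_U\big[\rho_U^{\otimes M}\big].
\end{equation}
The state $\rho_A$ consists of $M$ samples from a collection in Case $\mathsf A$.

\begin{lemma}\label{lem:far}
For every $U$, the collection~\eqref{eq:hard} is in Case $\mathsf B$.
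\end{lemma}

\begin{proof}
We have $\Tr[Z_i\rho_i]=\alpha$ and $\sum_iZ_i=0$. For any state $\sigma$ on $\mathbb C^d$, Eq.~\eqref{eq:dual} therefore gives
\[
\frac1N\sum_i\Dtr(\rho_i,\sigma)\ge\frac1{2N}\sum_i\Tr[Z_i(\rho_i-\sigma)]=\frac\alpha2>\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:close}
If $M\le n\sqrt N/(3\alpha^2)$, then $\Dtr(\rho_A,\rho_B)<1/3$.
\end{lemma}

\begin{proof}
Both states are supported on a space of dimension $(2nN)^M$, on which $\rho_A$ is maximally mixed. Let $U'$ be an independent copy of $U$. Applying Eq.~\eqref{eq:cs} to $\rho_B-\rho_A$ gives
\begin{equation}\label{eq:second}
1+4\Dtr(\rho_A,\rho_B)^2\le(2nN)^M\Tr[\rho_B^2]=\E_{U,U'}\Big[\big(2nN\Tr[\rho_U\rho_{U'}]\big)^M\Big].
\end{equation}
Let $Z_i'$ be the matrices built from $U'$. The phases cancel in the product $Z_iZ_i'$, so $\Tr[Z_iZ_i']=2\Tr[U_G^TU_G']$ for $i\in G$. Consequently
\[
0\le2nN\Tr[\rho_U\rho_{U'}]=1+\frac{\alpha^2}{2nN}\sum_i\Tr[Z_iZ_i']\le\exp\Big(\frac{\alpha^2}{nN}\sum_G|G|\Tr[U_G^TU_G']\Big).
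\]
Put $t_G=M\alpha^2|G|/(nN)$. Since $\sum_G|G|^2\le3N$, the hypothesis on $M$ yields
\[
\sum_Gt_G^2\le\frac{3M^2\alpha^4}{n^2N}\le\frac13 .
\]
In particular every $t_G$ is at most $1$. By independence of the groups and Lemma~\ref{lem:perm},
\[
1+4\Dtr(\rho_A,\rho_B)^2\le\prod_G\E\,e^{t_G\Tr[U_G^TU_G']}\le\prod_Ge^{t_G^2}\le e^{1/3}<1+\frac49.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A test that distinguishes the two cases accepts $\rho_A$ with probability greater than $2/3$. By Lemma~\ref{lem:far} it accepts each $\rho_U^{\otimes M}$, and hence $\rho_B$, with probability less than $1/3$. Thus $\Dtr(\rho_A,\rho_B)>1/3$, and Lemma~\ref{lem:close} forces $M>n\sqrt N/(3\alpha^2)$. Letting $\alpha$ decrease to $2\epsilon$ and using $n\ge d/3$, we conclude that
\[
M\ge\frac{n\sqrt N}{12\epsilon^2}\ge\frac{\sqrt Nd}{36\epsilon^2}.\qedhere
\]
\end{proof}

\section{Implementation of the measurement}\label{sec:impl}

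The observable $\mathcal D$ is diagonal in the labels, so these can be read first. Let $T$ be the sum of all transpositions of the $M$ copies of $\mathbb C^d$, and let $T_i$ be the sum of those that exchange two copies with label $i$. For fixed labels, Eqs.~\eqref{eq:H} and~\eqref{eq:D} give
\[
\binom M2\mathcal D=\sum_{i=1}^N\frac{T_i}{p_i}-T .
\]
Up to a scalar, this is the observable in Section 5 of~\cite{FSG23}. The efficient implementation by nested weak Schur sampling described there therefore applies to our test as well. None of the proofs above depends on this remark.

\section{Conclusions and remarks}

We have recovered the sample complexity $\Theta(\sqrt Nd/\epsilon^2)$ from two computations: the partial trace~\eqref{eq:key} and the count of fixed points in Lemma~\ref{lem:perm}. They also show where the scaling comes from. In the upper bound, $\sqrt N$ appears because $\av{H_{12}^2}=N-1$, whatever the states and their probabilities. In the lower bound, two independent perturbations with $\Tr[Z_i^2]\approx d$ have an overlap of order one, because a random permutation has one fixed point on average. With random signs but no permutation the overlap would be of order $\sqrt d$, and the same argument would give only the classical bound $\Omega(\sqrt{Nd}/\epsilon^2)$.

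\end{document}
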